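# The number of objectives and the attainable order of Newton-type methods for vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton method of Graña Drummond, Raupp and Svaiter converges quadratically for maps $F:\mathbb R^n\to\mathbb R^m$ that are strongly convex with respect to an ordering cone and have a Lipschitz second derivative. We ask how fast a deterministic method can be on such problems if it evaluates $F$ and its first two derivatives once per iteration. Suppose that the Jacobian has the largest possible rank on the efficient set. If $m>n$, a modified Newton method reaches an efficient point in finitely many steps. If $m=n$, we determine the optimal order exactly: it is $2$ for Lipschitz second derivatives, $1+\sqrt2$ for Lipschitz third derivatives, and increases to $(3+\sqrt{13})/2$ for analytic maps. If $m<n$, it is $2$ for Lipschitz second derivatives, and $2+\Theta(2^{m-n})$ from Lipschitz third derivatives up to analytic maps. Our methods are globally convergent descent methods. The lower bounds hold for every closed convex pointed cone with nonempty interior, and do not assume descent.

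**Keywords:** vector optimization; efficient points; Newton method; order of convergence; finite termination; lower bounds

## 1 Introduction

A closed convex pointed cone $K\subset\mathbb R^m$ orders the values of a map $F:\mathbb R^n\to\mathbb R^m$, and a point is *efficient* when its value is minimal in this order. A strongly convex scalar function has one minimizer. A strongly $K$-convex map typically has a set of efficient points of dimension $\min\{n,m-1\}$, and a method may converge to any of them. This work studies how much speed that freedom can buy.

Fliege, Graña Drummond and Svaiter [4] introduced a Newton method for $K=\mathbb R^m_+$. Graña Drummond, Raupp and Svaiter [7] extended it to general cones and proved q-quadratic convergence when $D^2F$ is Lipschitz continuous. Later work improved the convergence criteria [14] and treated nonconvex problems [5, 6], while sharp global rates for a regularized method appear in [17]. To our knowledge, no order above two has been proved for second-order descent methods in vector optimization, nor any limit on the order that accounts for the number of objectives.

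At an efficient point the Jacobian has rank at most $\min\{n,m-1\}$. For strongly $K$-convex maps with this rank at all efficient points, we obtain the following optimal orders per evaluation of $(F,JF,D^2F)$ among deterministic methods.

| | Lipschitz $D^2F$ | Lipschitz $D^3F$ | analytic $F$ |
|---|---|---|---|
| $m>n$ | finite termination | finite termination | finite termination |
| $m=n$ | $2$ | $1+\sqrt2$ | $(3+\sqrt{13})/2$ |
| $m<n$ | $2$ | $2+\Theta(2^{m-n})$ | $2+\Theta(2^{m-n})$ |

Thus, under the smoothness assumed in [7], quadratic convergence is optimal on this class precisely when $m\le n$. For $m=n$ we find the exact order for every intermediate integer degree of smoothness as well. For $m<n$ and smoother maps, we determine the excess over two only up to a constant factor. All orders are asymptotic and refer to exact arithmetic.

Two constructions are specific to vector optimization. The first moves the weights of the Newton subproblem slightly into the interior of the polar cone, in the spirit of Henig's dilating cones [8]. Together with descent, this forces the steps to align with the kernel of the limiting Jacobian. If there is no kernel, the method must stop. The second, for $m=n$, bends a curve through the past iterates so that all objectives become stationary at the same point of the curve.

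We also use ideas from the scalar theory. Hermite interpolation at past iterates is studied by Traub [13]. For $n=m=1$, the orders of interpolatory minimization, including the limit $(3+\sqrt{13})/2$, go back to Tamir [12] and to Barzilai and Ben-Tal [2]. In several variables, the classical theory of methods with memory depends on the position of the iterates [9, 16]. Tensor models built from past data appear in [11], and secant estimates of third derivatives in [15]. We avoid assumptions on position through a determinant identity familiar from least-squares regression [10]. Our lower bounds follow the successive perturbation scheme that Brent, Winograd and Wolfe [3] devised for one equation in one unknown. For scalar minimization in high dimension with a Lipschitz Hessian, see also the $\log\log(1/\varepsilon)$ lower bound of [1].

## 2 Notation and auxiliary results

Let $K\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior, and write $u\preceq v$ when $v-u\in K$. Let $K^*$ be its positive polar cone, and let $C\subset K^*\setminus\{0\}$ be a compact convex set that generates $K^*$. Taking $C$ convex does not change the method of [7]. Fix $\hat u\in\operatorname{int}K$ and $w_0\in C\cap\operatorname{int}K^*$.

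Let $U\subset\mathbb R^n$ be open and convex, $F:U\to\mathbb R^m$ and $\Psi_w=\langle w,F(\cdot)\rangle$. A point $x$ is efficient if no $y\in U$ has $F(y)\preceq F(x)$ and $F(y)\neq F(x)$. The set of efficient points is $E$.

For an integer $r\ge3$, we say that $F$ is of *class $r$* if $D^{r-1}F$ exists and is locally Lipschitz. *Class $\infty$* means real analytic. Throughout, we assume that:

- $F$ is of class at least $3$;
- $F$ is strongly $K$-convex, that is, $\nabla^2\Psi_w\ge\rho I$ on $U$ for all $w\in C$ and some $\rho>0$;
- the level set $\Gamma_0=\{x\in U\mid F(x)\preceq F(x^0)\}$ is compact.

Fix a compact convex neighborhood $U_0\subset U$ of $\Gamma_0$, and a bound $L$ for $\|\nabla^2\Psi_w\|$ on $U_0$, valid for all $w\in C$.

The *Newton direction* $s(x)$ and the number $\theta(x)$ are the minimizer and the minimum of
$$f_x(s)=\max_{w\in C}\ \big\langle w,\ JF(x)s+\tfrac12D^2F(x)[s,s]\big\rangle .$$
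Put $\delta(x)=\|s(x)\|$. We use the following facts from [7, Propositions 2.3, 3.1, 4.1, Lemma 3.2 and Corollary 3.3]. The function $\delta$ is continuous and vanishes exactly on $E$. For each $x$ there is $w(x)\in C$ such that
$$\nabla\Psi_{w(x)}(x)=-\nabla^2\Psi_{w(x)}(x)s(x),\qquad\text{and moreover}\qquad \theta(x)\le-\tfrac\rho2\,\delta(x)^2. \tag{1}$$
It follows that $x\in E$ if and only if $\nabla\Psi_w(x)=0$ for some $w\in K^*\setminus\{0\}$.

**Lemma 2.1.** *Let $x\in U_0$.*

1. *If $F(y)\preceq F(x)$, then $\|y-x\|\le(2/\rho)\|\nabla\Psi_w(x)\|$ for every $w\in C$. In particular, $\|y-x\|\le(2L/\rho)\delta(x)$.*
2. *If $\bar x\in E\cap U_0$, then $\delta(x)\le(L/\rho)\|x-\bar x\|$.*

*Proof.* Item 1 follows from (1) and
$$0\ge\Psi_w(y)-\Psi_w(x)\ge-\|\nabla\Psi_w(x)\|\,\|y-x\|+\tfrac\rho2\|y-x\|^2.$$
For every $w\in C$ we have $\frac\rho2\delta(x)^2\le-\theta(x)\le\|\nabla\Psi_w(x)\|^2/(2\rho)$. Taking $w=w(\bar x)$ gives item 2. □

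A *method* is a deterministic rule that chooses $x^{k+1}$ from the values of $(F,JF,D^2F)$ at $x^0,\dots,x^k$. Memory and auxiliary computations are unrestricted. A run has *order at least $p$* if
$$\operatorname{dist}(x^k,E)\le\exp(-c\,p^k)$$
for some $c>0$ and all large $k$. Finitely many extra evaluations do not affect this property.

Our orders are described by the multiplicities
$$\mu_i=\min\{3,\max\{0,r-3i\}\},\qquad i\ge0,$$
whose sum is $r$. For an integer $b\ge1$, let $\omega_{b,r}$ be the unique solution $t\ge2$ of
$$t=2+\sum_{i\ge1}\mu_i\,t^{-ib}. \tag{2}$$
Then $\omega_{b,3}=2$, and $\omega_{b,r}$ increases to $\omega_{b,\infty}$ as $r\to\infty$. For $r=4,5,6,\infty$, the values of $\omega_{1,r}$ are $1+\sqrt2$, $1+\sqrt3$, $3$ and $(3+\sqrt{13})/2$.

We will need a standard estimate for Hermite interpolation.

**Lemma 2.2.** *Let $P$ be the Hermite interpolant of $G:[-\eta,\eta]\to\mathbb R^m$ at distinct nodes $\xi_0,\dots,\xi_l$, with positive multiplicities $\mu_0=3,\mu_1,\dots,\mu_l$ of sum $q$. If $G^{(q-1)}$ is $M$-Lipschitz, then*
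$$\|G'(\xi_0+h)-P'(\xi_0+h)\|\le \sqrt m\,M\,h^2\prod_{i=1}^l\big(|h|+|\xi_i-\xi_0|\big)^{\mu_i}.$$

*Proof.* Consider one component of $G'-P'$. It has a zero of multiplicity at least $\mu_i-1$ at $\xi_i$ and, by Rolle's theorem, one zero in each gap between adjacent nodes. Assign each gap to its endpoint farther from $\xi_0$. The remainder formula for interpolation at these $q-1$ zeros gives the bound. □

## 3 A shifted Newton step for vector optimization

Fix $\sigma\in(0,1)$. The following step takes a point $x\in\Gamma_0\setminus E$ and a symmetric trilinear map $T:(\mathbb R^n)^3\to\mathbb R^m$. Nonzero $T$ will be needed only in Section 5.

**Shifted Newton step**

1. Put $\delta=\delta(x)$, $\tau=\min\{1,\delta^{3/2}\}$, $C_\tau=(1-\tau)C+\tau w_0$ and
$$M(s)=JF(x)s+\tfrac12D^2F(x)[s,s]+\tfrac16T[s,s,s].$$
2. Let $\hat s$ minimize $\max_{w\in C_\tau}\langle w,M(s)\rangle$ over $\|s\|\le2\delta$.
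3. If $x+\hat s\in U$ and $\Psi_w(x+\hat s)\le\Psi_w(x)+\sigma\theta(x)$ for all $w\in C$, return $x^+=x+\hat s$.
4. Otherwise return the damped step of [7]. This is $x^+=x+ts(x)$, with the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that $x^+\in U$ and $\Psi_w(x^+)\le\Psi_w(x)+\sigma t\theta(x)$ for all $w\in C$.

**Lemma 3.1.** *There is $c>0$, independent of $x$ and $T$, such that $\|x^+-x\|\ge c\delta$ and $\Psi_w(x^+)\le\Psi_w(x)-c\delta^2$ for all $w\in C$.*

*Proof.* Since $\delta(\cdot)$ is bounded on $\Gamma_0$, we have $x+ts(x)\in U_0$ for all $t$ below a fixed positive threshold. If also $t\le(1-\sigma)\rho/L$, then (1) gives
$$\Psi_w(x+ts(x))-\Psi_w(x)\le t\theta(x)+\tfrac L2t^2\delta^2\le\sigma t\theta(x).$$
So the steplength in step 4 is bounded away from zero. Whether step 3 or step 4 returns, each $\Psi_w$ therefore decreases by at least $c'\delta^2$, for a fixed $c'>0$. For $w=w(x)$, convexity and (1) yield
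$$c'\delta^2\le\Psi_w(x)-\Psi_w(x^+)\le L\delta\|x^+-x\|.\qquad\square$$

**Lemma 3.2.** *Let $T$ range over a bounded set. For all sufficiently small $\delta$, the problem in step 2 is convex, $x^+=x+\hat s$, and there is $w\in C_\tau$ with*
$$\nabla\Psi_w(x^+)=\big(JF(x^+)-JM(\hat s)\big)^Tw=O(\delta^2). \tag{3}$$

*Proof.* On the ball $\|s\|\le2\delta$, the Hessian of $\langle w,M\rangle$ is at least $(\rho-O(\delta))I$, which proves convexity. On this ball the objective in step 2 differs from $f_x$ by $O(\tau\delta+\delta^3)=O(\delta^{5/2})$. Hence $f_x(\hat s)\le\theta(x)+O(\delta^{5/2})$. By Taylor's formula and (1), for small $\delta$ and all $w\in C$,
$$\Psi_w(x+\hat s)-\Psi_w(x)\le\theta(x)+O(\delta^{5/2})\le\sigma\theta(x).$$
Thus $\hat s$ is accepted.

Strong convexity of $f_x$ gives $\|\hat s-s(x)\|=O(\delta^{5/4})$, so $\hat s$ is interior to the ball. By the minimax theorem, $\hat s$ minimizes $\langle w,M\rangle$ over the ball for some $w\in C_\tau$. Therefore $JM(\hat s)^Tw=0$, and (3) follows. □

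The weight in (3) lies at distance at least a constant times $\delta^{3/2}$ from the boundary of $K^*$, while the residual is only $O(\delta^2)$. This restricts the possible limits.

**Proposition 3.3.** *Let $\{x^k\}\subset\Gamma_0$ satisfy $F(x^{k+1})\preceq F(x^k)$ for all $k$, and suppose that infinitely many of its steps are shifted Newton steps. Then $\{x^k\}$ converges to a point $\bar x\in E$. If the tensors used in these steps are bounded, then*
$$\operatorname{range}JF(\bar x)\cap K=\{0\}. \tag{4}$$

*Proof.* Let $k$ run over the indices of the shifted steps, and put $\delta_k=\delta(x^k)$. By Lemma 3.1, $\delta_k\to0$. By Lemma 2.1, all later iterates lie within $O(\delta_k)$ of $x^k$. So the whole sequence converges to a point $\bar x$ with $\delta(\bar x)=0$, and $F(\bar x)\preceq F(x^j)$ for all $j$.

Suppose that the tensors are bounded, and let $w^k$ be the weight in (3). Lemma 2.1 gives $\|x^{k+1}-\bar x\|=O(\delta_k^2)$, and hence $JF(\bar x)^Tw^k=O(\delta_k^2)$. If $y=JF(\bar x)v\in K$, then for large $k$
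$$\delta_k^{3/2}\langle w_0,y\rangle\le\langle w^k,y\rangle=O(\delta_k^2).$$
Thus $\langle w_0,y\rangle\le0$. Since $w_0\in\operatorname{int}K^*$, we get $y=0$. □

**Theorem 3.4.** *Starting at $x^0$, perform shifted Newton steps with tensors $T_k$, and stop if $\delta(x^k)=0$. Write $s^k=x^{k+1}-x^k$.*

1. *An infinite run converges to some $\bar x\in E$, and $\sup_{j\ge k}\|x^j-\bar x\|=O(\|s^k\|)$.*
2. *If the run is infinite and $\{T_k\}$ is bounded, then the convergence is q-quadratic, all but finitely many iterations use one evaluation, and*
$$\|JF(\bar x)s^k\|=O(\|s^k\|^2). \tag{5}$$
3. *If $T_k=0$ for all $k$ and $JF$ is injective at every point of $E\cap\Gamma_0$, the method stops at an efficient point after finitely many steps.*

*Proof.* Item 1 follows from Proposition 3.3 and Lemmas 2.1 and 3.1.

For item 2, Lemma 3.2 shows that step 4 is eventually never used. Together with Lemma 2.1, it gives
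$$\|x^{k+1}-\bar x\|=O(\delta(x^k)^2)=O(\|x^k-\bar x\|^2).$$
Put $J=JF(\bar x)$. By (4) and compactness of the unit sphere of $\operatorname{range}J$, there is $c>0$ with $\operatorname{dist}(Jv,K)\ge c\|Jv\|$ for all $v$. By item 1,
$$-Js^k=F(x^k)-F(x^{k+1})+O(\|s^k\|^2).$$
Since $F(x^k)-F(x^{k+1})\in K$, this proves (5).

In an infinite run $0\ne s^k\to0$, so (5) implies that $J$ is not injective. This proves item 3. □

The unshifted method of [7] does not have this termination property. Take $K=\mathbb R^2_+$, $C$ the unit simplex, $U=(-2,2)$ and $F(x)=(e^x-x,(x+1)^2)$. Then $E=[-1,0]$ and $JF$ never vanishes. For small $x>0$, only the first component is active in $f_x$ at $s(x)$, and the unit step is accepted. The next iterate is $x-1+e^{-x}\in(0,x)$, so the run never reaches $E$.

## 4 A curve method for as many objectives as variables

In this section $m=n$, the class $r$ is finite, and $\omega=\omega_{1,r}$. Efficient points solve $\det JF=0$. On a fixed line this is one equation whose value and first derivative are available, and schemes using only those data have order at most three [3]. We use the values of $F$ as well, and let the search curve change at each iteration.

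**Curve method, started at $y^0$**

0. Let $e$ be a unit vector minimizing $\|JF(y^0)e\|$, and let $V=e^\perp$. Find $\alpha\in\mathbb R$ and $a\in V$ with
$$D^2F(y^0)[e,e]+JF(y^0)a=\alpha\hat u .$$
Set $\gamma_0(t)=y^0+te+\frac12t^2a$, $t_0=0$ and $k=0$.
1. If $\delta(y^k)=0$, stop. Otherwise put $l=l_k=\min\{k,\lceil r/3\rceil-1\}$ and
$$\pi_k(t)=(t-t_k)\prod_{i=1}^{l}\frac{t-t_{k-i}}{t_k-t_{k-i}} .$$
2. For $v\in V$, let $P_v$ be the Hermite interpolant of $G_v=F\circ(\gamma_k+\pi_kv)$ with multiplicity $\mu_i$ at $t_{k-i}$, $0\le i\le l$. Let $(h_k,v_k)\in\mathbb R\times V$ be a solution of least norm of
$$P_v'(t_k+h)=0. \tag{6}$$
3. Set $\gamma_{k+1}=\gamma_k+\pi_kv_k$, $t_{k+1}=t_k+h_k$ and $y^{k+1}=\gamma_{k+1}(t_{k+1})$. Increase $k$ by one and go to step 1.

By induction, every curve $\gamma_k+\pi_kv$ passes through $y^{k-i}$ at time $t_{k-i}$ for $0\le i\le l$. So $P_v$ is computed from stored data by the chain rule, and (6) is a polynomial system of $m$ equations in $m$ unknowns. Each iteration needs one new evaluation. Note also that each of these curves satisfies $\langle\gamma',e\rangle\equiv1$.

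**Proposition 4.1.** *Let $\bar x\in E\cap\Gamma_0$ satisfy (4) and $\operatorname{rank}JF(\bar x)=n-1$. For all $y^0$ close enough to $\bar x$, the curve method is well defined, and its iterates satisfy*
$$F(y^k)\preceq F(y^{k-1}),\qquad\delta(y^k)\le\exp(-\omega^k)\qquad(k\ge1). \tag{7}$$

*Proof.* Let $\bar w=w(\bar x)$. The range of $JF(\bar x)$ is $\bar w^\perp$, so (4) gives $\bar w\in\operatorname{int}K^*$. If $y$ is close to $\bar x$ and $JF(y)$ is singular, then $JF(y)^T$ has a null vector close to $\bar w$. Therefore, near $\bar x$,
$$JF(y)\text{ singular}\ \Longrightarrow\ y\in E. \tag{8}$$

As $y^0\to\bar x$, the line $\mathbb Re$ tends to $\ker JF(\bar x)$. Since $\hat u\notin\operatorname{range}JF(\bar x)$, the linear system in step 0 is uniformly nonsingular. At $y^0=\bar x$ it gives $\alpha\langle\bar w,\hat u\rangle\ge\rho$. So, for $y^0$ near $\bar x$, $a$ and $\alpha$ are bounded and $\alpha$ is bounded below by a positive number. The linear map
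$$\Lambda(h,v)=h\alpha\hat u+JF(y^0)v,\qquad (h,v)\in\mathbb R\times V,$$
then satisfies $2\|\Lambda^{-1}\|\le c_1$ for a fixed $c_1\ge1$.

Measure polynomial curves of degree at most $r$ by the norm of their coefficients. For small $\eta>0$, consider curves with $\|\gamma-\gamma_0\|\le\eta$ on the interval $|t|\le\eta$. The derivatives of $G=F\circ\gamma$ up to order $r-1$ are uniformly Lipschitz there, and
$$G''(t)=\alpha\hat u+O(\eta),\qquad JF(\gamma(t))=JF(y^0)+O(\eta). \tag{9}$$
All implied constants in this proof are independent of $\eta$, $y^0$ and $k$.

Put $g_k=JF(y^k)\gamma_k'(t_k)$. We first fix $\eta$ small. We then take $y^0$ so close to $\bar x$ that $\|g_0\|$ is much smaller than $\eta$. We claim that, until the method stops,
$$h_k\neq0,\qquad\|(h_k,v_k)\|\le c_1\|g_k\|,\qquad\|g_{k+1}\|\le c_2h_k^2\prod_{i=1}^{l_k}|h_{k-i}|^{\mu_i}, \tag{10}$$
where $c_2\ge1$ depends only on $m$, $r$ and the Lipschitz constants just mentioned.

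Assume (10) for all indices $j<k$. Then
$$\|g_{j+1}\|\le c_1c_2|h_j|\,\|g_j\|\qquad(j<k). \tag{11}$$
Since $\|g_0\|$ is small, it follows that $\|g_{j+1}\|\le\|g_j\|/4$ and $c_1\|g_{j+1}\|\le|h_j|/4$. Hence
$$\tfrac23|h_j|\le|t_k-t_j|\le\tfrac43|h_j|\qquad(j<k).$$
In particular the nodes are distinct. The same bounds hold at earlier iterations.

We now check that the curves stay close to $\gamma_0$, although the nodes cluster. For $j\le k$ and $\|v\|\le c_1\|g_j\|$, applying (11) $l_j$ times gives
$$\|\pi_jv\|=O\Big(\frac{\|g_j\|}{|h_{j-1}|\cdots|h_{j-l_j}|}\Big)=O(\|g_{j-l_j}\|)=O(4^{-j}\|g_0\|).$$
Let $B_k$ be the ball $\|(h,v)\|\le c_1\|g_k\|$. Summing over $j$, we see that $\|\gamma_k+\pi_kv-\gamma_0\|=O(\|g_0\|)\le\eta$ on $B_k$. The nodes and $t_k+h$ also lie in $[-\eta,\eta]$. Thus Lemma 2.2 gives, on $B_k$,
$$\|G_v'(t_k+h)-P_v'(t_k+h)\|\le c_2h^2\prod_{i=1}^{l_k}|h_{k-i}|^{\mu_i}. \tag{12}$$

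Since $\pi_k'(t_k)=1$, we have $G_v'(t_k)=g_k+JF(y^k)v$. By (9) and (12),
$$P_v'(t_k+h)=g_k+\Lambda(h,v)+O(\eta\|(h,v)\|).$$
For small $\eta$, the continuous map $(h,v)\mapsto(h,v)-\Lambda^{-1}P_v'(t_k+h)$ therefore sends $B_k$ into itself. By Brouwer's theorem, (6) has a solution in $B_k$, so $(h_k,v_k)\in B_k$. As $g_{k+1}=G_{v_k}'(t_{k+1})$, (12) gives the last inequality in (10).

If $h_k=0$, then $JF(y^k)$ annihilates the nonzero vector $\gamma_k'(t_k)+v_k$. By (8), the method would already have stopped. This completes the proof of (10).

Descent follows by expanding $F\circ\gamma_{k+1}$ at $t_{k+1}$. By (9) and (10),
$$F(y^k)-F(y^{k+1})=-h_kg_{k+1}+\tfrac12h_k^2(\alpha\hat u+O(\eta))=\tfrac12h_k^2(\alpha\hat u+O(\eta))\in K .$$

For the rate, put $\beta_k=-\log(c_2c_1^r\|g_k\|)$. By (10),
$$\beta_{k+1}\ge2\beta_k+\sum_{i=1}^{l_k}\mu_i\beta_{k-i}.$$
Hence $\beta_k\ge\beta_0\,\omega^{k-r}$. For $k\le r$ this holds because $\beta_k\ge\beta_0>0$, and for larger $k$ it follows by induction from (2).

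Since $\|y^{j+1}-y^j\|=O(|h_j|)$, the iterates have a limit or last element $\bar y$, with $\|y^k-\bar y\|=O(\|g_k\|)$. A last element is efficient. A limit is efficient by (8), because $g_k\to0$ and $\|\gamma_k'\|\ge1$. Lemma 2.1 now gives
$$\delta(y^k)=O\big(\exp(-\beta_0\omega^{k-r})\big).$$
As $\beta_0\to\infty$ when $y^0\to\bar x$, (7) follows. □

Both conditions in (7) can be tested during the run. This leads to a global method, which stops whenever it accepts an efficient point.

**Global curve method**

1. Perform one shifted Newton step with $T=0$.
2. Start the curve method at the resulting point. Accept its iterates as long as they are defined, lie in $U$ and satisfy (7). At the first failure, go to step 1 from the last accepted point.

**Theorem 4.2.** *Let $m=n$, let $F$ be of class $r<\infty$, and suppose that $\operatorname{rank}JF=n-1$ on $E\cap\Gamma_0$. The values of $F$ at the accepted points of the global curve method are $K$-nonincreasing. The method either stops at an efficient point or converges to one with order at least $\omega_{1,r}$.*

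*Proof.* Monotonicity is built into both steps. Suppose that step 1 is performed infinitely often. By Proposition 3.3, the accepted points converge to a point of $E\cap\Gamma_0$ that satisfies (4). By Proposition 4.1, some execution of step 2 then never fails, a contradiction.

So, unless the method stops, its last execution of step 2 is infinite and satisfies (7). By Lemma 2.1, these iterates converge to an efficient point, with error $O(\exp(-\omega^k))$. □

## 5 A Newton method with memory for any number of objectives

We return to arbitrary $n$ and $m$, and assume that $F$ is of class $4$. By (5), the third derivative needs to be learned only along $\ker JF(\bar x)$. A least-squares estimate does this without knowing the kernel or its dimension.

With $s^j=x^{j+1}-x^j$, let $T_k$ minimize, over symmetric trilinear maps and with Frobenius norms,
$$Q_k(T)=\|T\|^2+\sum_{j<k}\frac{\|T[s^j]-D^2F(x^{j+1})+D^2F(x^j)\|^2}{(j+1)^2\|s^j\|^4}. \tag{13}$$

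**Theorem 5.1.** *Let $F$ be of class $4$, and perform shifted Newton steps with the tensors defined by (13). Either the method stops at an efficient point, or it converges q-quadratically to some $\bar x\in E$. In the second case $d=\dim\ker JF(\bar x)$ is at least $1$, and the order is at least $\omega_{d,4}$, the positive root of $t^{d+1}=2t^d+1$.*

*Proof.* Suppose that the run is infinite. Let $\bar x$ be the limit given by Theorem 3.4(1), and put
$$\bar T=D^3F(\bar x),\quad u^j=\frac{s^j}{\|s^j\|},\quad\varepsilon_j=(j+1)\|s^j\|,\quad A_k=I+\sum_{j<k}\frac{u^j(u^j)^T}{\varepsilon_j^2}.$$
By Theorem 3.4(1), the $j$th numerator in (13) is $O(\|s^j\|^4)$ at $T=\bar T$. So $Q_k(\bar T)\le B^2$ for a constant $B$.

Let $\Delta_k=\bar T-T_k$. Since $T_k$ minimizes the quadratic function $Q_k$,
$$\|\Delta_k\|^2+\sum_{j<k}\varepsilon_j^{-2}\|\Delta_k[u^j]\|^2=Q_k(\bar T)-Q_k(T_k)\le B^2 .$$
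Thus $\{T_k\}$ is bounded and Theorem 3.4(2) applies. In particular, $d\ge1$.

If we regard $u\mapsto\Delta_k[u]$ as a matrix, the left side above is $\|\Delta_kA_k^{1/2}\|^2$. Hence $\|\Delta_k[u]\|^2\le B^2u^TA_k^{-1}u$ for all $u$. By Taylor's formula, the matrix $JF(x^{k+1})-JM(s^k)$ in (3) equals $\frac12\Delta_k[s^k,s^k]+O(\|s^k\|^3)$. Lemma 2.1 and the formula for the determinant of a rank-one update now give
$$\|s^{k+1}\|\le c\|s^k\|^2\big(\varepsilon_k^2+(u^k)^TA_k^{-1}u^k\big)^{1/2}
=c(k+1)\|s^k\|^3\Big(\frac{\det A_{k+1}}{\det A_k}\Big)^{1/2}. \tag{14}$$
After enlarging $c$, this holds for all $k$.

We bound the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $A_{N+1}$, for $N\ge d$, by the Courant–Fischer theorem. For a unit vector $v\perp\ker JF(\bar x)$, (5) gives $\langle u^j,v\rangle=O(\|s^j\|)$. So $v^TA_{N+1}v=O(1)$, and $\lambda_i=O(1)$ for $i>d$.

For $i\le d$, take a unit vector $v$ orthogonal to the last $i-1$ directions $u^N,\dots,u^{N-i+2}$. Then
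$$v^TA_{N+1}v\le1+\sum_{j\le N-i+1}\varepsilon_j^{-2}=O(\|s^{N-i+1}\|^{-2}),$$
because Theorem 3.4(1) gives $\|s^l\|=O(\|s^j\|)$ uniformly for $l\ge j$. This bounds $\lambda_i$. Consequently,
$$\det A_{N+1}=O\Big(\prod_{j=N-d+1}^N\|s^j\|^{-2}\Big).$$

Put $a_k=-\log\|s^k\|$ and $S_N=\sum_{k\le N}a_k$. Multiplying (14) over $k\le N$, we obtain
$$S_{N+1}\ge3S_N-(S_N-S_{N-d})-O(N^2)=2S_N+S_{N-d}-O(N^2).$$
Quadratic convergence gives $a_k\to\infty$ and $a_{k+1}\ge2a_k-O(1)$. So $c'2^N\le S_N\le4a_N$ for some $c'>0$ and all large $N$. For such $N$,
$$S_{N+1}\ge(1-\eta_N)(2S_N+S_{N-d}),\qquad\text{with }0\le\eta_N<1\text{ and }\sum\eta_N<\infty .$$
With $p=\omega_{d,4}$, the numbers $\kappa_N=\min_{N-d\le j\le N}S_j/p^j$ therefore satisfy $\kappa_{N+1}\ge(1-\eta_N)\kappa_N>0$ for large $N$. They stay bounded away from zero, and so does $a_N/p^N$. Since $\|x^N-\bar x\|=O(\|s^N\|)$, the order is at least $p$. □

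## 6 Limits on the convergence rate

We now construct, for any method, a single map on which its run is slow. Fix $d\ge1$ and $r\in\{3,4,\dots,\infty\}$, and put $b=\max\{1,d-1\}$.

For $r<\infty$, let $X$ be the Banach space of $C^r$ functions on $\mathbb R^d$ that are bounded together with their derivatives up to order $r$. For $r=\infty$, let $X$ consist of the real functions with a bounded holomorphic extension to $\{\|\operatorname{Im}z\|<1\}$, under the supremum norm on that set. Fix $\varepsilon>0$ so small that $\|g\|_X\le\varepsilon$ implies $\|\nabla^2g\|\le1/10$ on $\mathbb R^d$. For such $g$, the minimizer $\zeta(g)$ of $\frac12\|z\|^2+g(z)$ depends continuously on $g$.

For a small $a>0$, define radii by $\eta_j=1$ for $j<0$ and
$$\eta_{k+1}=a^{k+2}\,\eta_k^2\,\Pi_k,\qquad\Pi_k=\prod_{i\ge1}\eta_{k-ib}^{\mu_i}\qquad(k\ge-1). \tag{15}$$
Write $\omega=\omega_{b,r}$. If $-\log\eta_j\le A\omega^j$ for all $j\le k$, then (2) gives the same bound for $j=k+1$, with $A$ increased by $(k+2)\omega^{-k-1}\log(1/a)$. These increments are summable, so for some $c>0$
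$$\eta_k\ge\exp(-c\,\omega_{b,r}^k)\qquad(k\ge0). \tag{16}$$

Given points $z^0,z^1,\dots$ in $\mathbb R^d$, let $Z_j$ be the affine hull of the points $z^i$ with $i\ge0$ and $j-b<i\le j$. The next lemma moves the minimizer away from $Z_{k+1}$ without changing the data at $z^0,\dots,z^k$.

**Lemma 6.1.** *If $a$ is small enough, depending only on $d$, $r$ and $\varepsilon$, the following holds for all $k\ge0$ and all $z^0,\dots,z^{k+1}$. Suppose that $\|g\|_X\le\varepsilon(1-2^{-k-1})$ and $\operatorname{dist}(\zeta(g),Z_j)\ge\eta_j$ for $0\le j\le k$. Then there is $h\in X$, vanishing with its first two derivatives at $z^0,\dots,z^k$, such that*
$$\|h\|_X\le\varepsilon2^{-k-2},\qquad\|\zeta(g+h)-\zeta(g)\|\le10\eta_{k+1},\qquad\operatorname{dist}(\zeta(g+h),Z_{k+1})\ge2\eta_{k+1}.$$

*Proof.* Write $\zeta=\zeta(g)$ and $\eta=\eta_{k+1}$, and let $B$ be the closed ball of radius $10\eta$ about $\zeta$. We may assume $\operatorname{dist}(\zeta,Z_{k+1})<2\eta$, since otherwise $h=0$ works.

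*A factor for the older points.* If $r<\infty$, put $N=\lfloor r/3\rfloor$ and $R=\eta_{k-Nb}$. Let $\chi$ be a fixed smooth bump function of $(z-\zeta)/R$, supported in $\|z-\zeta\|<R$ and equal to $1$ for $\|z-\zeta\|\le R/2$. If $r=\infty$, put $N=\infty$, $R=R^r=1$ and $\chi\equiv1$. In both cases $\eta_{k-1}\le R\le1$.

For $0\le i<N$ with $ib\le k$, the hypothesis provides an affine function $\lambda_i$ with
$$\lambda_i=0\text{ on }Z_{k-ib},\qquad\lambda_i(\zeta)=\eta_{k-ib}/R\le1,\qquad\|\nabla\lambda_i\|\le1/R .$$
Define
$$H=R^r\chi\prod_{i\ge1}\sin^3\lambda_i,$$
where the product is over these indices. Each $z^j$ with $j\le k-b$ lies in one of the sets $Z_{k-ib}$ used in the product, or outside the support of $\chi$. So $H$ vanishes there with its first two derivatives.

On $B$ we have $\chi=1$ and $\frac12\le\lambda_i/\lambda_i(\zeta)\le\frac32$. Hence
$$\sin\lambda_i\ge\frac{\eta_{k-ib}}{4R},\qquad\|\nabla\log\sin\lambda_i\|\le\frac2{\eta_{k-ib}} .$$
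For finite $r$ we have $\mu_N=r-3N$. For every $r$ it follows that, on $B$,
$$H\ge64^{-k}R^3\,\Pi_k,\qquad\|\nabla\log H\|\le6k/\eta_{k-1}. \tag{17}$$

*A factor for the recent points.* If $d\ge2$, then $Z_k\cup Z_{k+1}$ lies in the affine hull of at most $d$ points. Let $\ell$ be an affine function that vanishes on it and has unit gradient $\nu$. If $d=1$, put $\ell(z)=z-z^{k+1}$ and $\nu=1$. In both cases $\ell=0$ on $Z_{k+1}$, $|\ell(\zeta)|<2\eta$, and $|\ell|\le12\eta$ on $B$.

We construct $h_0$, vanishing with its first two derivatives at $z^0,\dots,z^k$, such that on $B$
$$\nabla h_0(z)=\phi(z)\big(\nu+e(z)\big),\qquad\|e(z)\|\le\tfrac1{10},\qquad\phi(z)\ge64^{-k-1}\eta_k^2\,\Pi_k. \tag{18}$$

(a) If $d\ge2$, take $h_0=W\sin(\ell/R)$ with $W=H\sin^2\lambda_0$. Three of its factors vanish on $Z_k$, and
$$\nabla h_0=\frac WR\Big(\cos(\ell/R)\,\nu+R\sin(\ell/R)\,\nabla\log W\Big).$$
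By (17), $\phi=W/R$ satisfies the bound in (18). Also $e=O((k+1)\eta/\eta_k)=O((k+1)a^{k+2})$.

(b) If $d=1$ and $|\zeta-z^k|\ge\eta_k^{2/3}$, rescale $\lambda_0$ so that $\lambda_0(\zeta)=\eta_k^{2/3}/R$. This value is at most $1$ by (15), and still $|\lambda_0'|\le1/R$. Take $h_0=W\sin(\ell/R)$ with $W=H\sin^3\lambda_0$. The computation in (a) applies.

(c) If $d=1$ and $|\zeta-z^k|<\eta_k^{2/3}$, put $u=(z-z^k)/R$ and $h_0=H\sin^3u$. Then
$$h_0'=\frac{3H\sin^2u}{R}\Big(\cos u+\frac R3\sin u\,(\log H)'\Big).$$
On $B$ we have $\eta_k/2\le|z-z^k|\le2\eta_k^{2/3}$. So the first factor satisfies the bound on $\phi$, and
$$e=O\big((k+1)\eta_k^{2/3}/\eta_{k-1}\big)=O\big((k+1)a^{2(k+1)/3}\big).$$

Thus (18) holds in all cases for small $a$, uniformly in $k$.

Moreover, $\|h_0\|_X\le M^{k+1}$ with $M$ depending only on $d$ and $r$. For finite $r$, $h_0$ is $R^r$ times a bounded number of factors whose $j$th derivatives are $O(R^{-j})$. For $r=\infty$, it has at most $3k+4$ factors, each bounded by $\cosh1$ on the complex domain.

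*Moving the minimizer.* Put $\bar t=\varepsilon2^{-k-2}M^{-k-1}$. By (15) and (18), for small $a$ we have $\bar t\phi\ge20\eta$ on $B$. For $0\le t\le\bar t$, the point $\zeta_t=\zeta(g+th_0)$ satisfies
$$(\zeta_t-\zeta)+\big(\nabla g(\zeta_t)-\nabla g(\zeta)\big)=-t\nabla h_0(\zeta_t). \tag{19}$$
If $\zeta_{\bar t}$ were in $B$, the left side would have norm at most $11\eta$ and the right side at least $18\eta$. So $\|\zeta_t-\zeta\|=10\eta$ for some $t<\bar t$.

For this $t$, the left side of (19) has norm at least $9\eta$. By (18), its component along $\nu$ has absolute value at least $\frac9{11}\cdot9\eta>7\eta$. Since $\|\nabla g(\zeta_t)-\nabla g(\zeta)\|\le\eta$, we get $|\langle\nu,\zeta_t-\zeta\rangle|\ge6\eta$. Hence $|\ell(\zeta_t)|\ge4\eta$, and $h=th_0$ has the required properties. □

**Theorem 6.2.** *Let $\max\{1,n-m+1\}\le d\le n$, $b=\max\{1,d-1\}$ and $r\in\{3,4,\dots,\infty\}$. For every method and every $x^0$, there are $c>0$ and a strongly $K$-convex map $F:\mathbb R^n\to\mathbb R^m$ of class $r$, with $\dim\ker JF=d$ on $E$, such that*
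$$\operatorname{dist}(x^k,E)\ge\exp(-c\,\omega_{b,r}^k)\qquad\text{for all }k\ge0.$$
*A method that stops is regarded here as repeating its output, which is therefore not efficient.*

*Proof.* Write $x=(z,y)\in\mathbb R^d\times\mathbb R^{n-d}$. Since $n-d\le m-1$, there is an injective linear map $A:\mathbb R^{n-d}\to\mathbb R^m$ whose range does not contain $\hat u$. For $\|g\|_X\le\varepsilon$, put
$$F_g(z,y)=\Big(\tfrac12\|z\|^2+\tfrac12\|y\|^2+g(z)\Big)\hat u+Ay .$$
This map is strongly $K$-convex and of class $r$. Each efficient point minimizes some $\Psi_w$ with $w\in C$, so it has $z=\zeta(g)$. The Jacobian at such a point is $(u,v)\mapsto\langle y,v\rangle\hat u+Av$, with kernel $\mathbb R^d\times\{0\}$.

Choose $g_0$ with $\|g_0\|_X\le\varepsilon/2$ and $\zeta(g_0)\ne z^0$. Either zero or a small multiple of $\sin z_1$ will do. Take $a$ so small that Lemma 6.1 applies, $\|\zeta(g_0)-z^0\|\ge2\eta_0$, and $10\sum_{l>j}\eta_l\le\eta_j$ for all $j\ge0$.

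Given $g_k$, let $x^{k+1}=(z^{k+1},y^{k+1})$ be the point that the method chooses from the data of $F_{g_k}$ at $x^0,\dots,x^k$. Put $g_{k+1}=g_k+h$, with $h$ from Lemma 6.1. The hypotheses of the lemma persist, because for $j\le k$
$$\operatorname{dist}(\zeta(g_k),Z_j)\ge2\eta_j-10\sum_{l>j}\eta_l\ge\eta_j .$$

The functions $g_k$ converge in $X$ to some $g$ with $\|g\|_X\le\varepsilon$. The difference $g-g_k$ vanishes with its first two derivatives at $z^0,\dots,z^k$. So the method generates exactly the sequence $\{x^k\}$ on $F=F_g$. Finally,
$$\operatorname{dist}(x^k,E)\ge\|z^k-\zeta(g)\|\ge\eta_k,$$
and (16) completes the proof. □

To collect the results, consider the strongly $K$-convex maps $F:\mathbb R^n\to\mathbb R^m$ of class $r$ with $\operatorname{rank}JF=\min\{n,m-1\}$ on $E$. Their level sets are compact. The *optimal order* $p^*$ is the supremum of the $p$ for which one method, on every such map, either stops at an efficient point or has order at least $p$.

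**Corollary 6.3.** *Let $r\in\{3,4,\dots,\infty\}$.*

1. *If $m>n$, one descent method stops at an efficient point on every map of this class. If $m\le n$, no method does.*
2. *If $m=n$, then $p^*=\omega_{1,r}$. For finite $r$, a descent method attains this order.*
3. *If $m<n$ and $r=3$, then $p^*=2$.*
4. *If $m<n$, $r\ge4$ and $d=n-m+1$, then*
$$2+\tfrac34\,2^{-d}\ \le\ \omega_{d,4}\ \le\ p^*\ \le\ \omega_{d-1,r}\ \le\ 2+12\cdot2^{-d}.$$

*Proof.* For $m\le n$, Theorem 6.2 with $d=n-m+1$ excludes finite termination and gives all the upper bounds on $p^*$. The positive statements are Theorems 3.4, 4.2 and 5.1. For $r=\infty$ in item 2, apply Theorem 4.2 with arbitrarily large finite $r$.

It remains to check the outer inequalities in item 4. By (2),
$$\omega_{d-1,r}-2\le\frac{3}{2^{d-1}-1}\le12\cdot2^{-d}.$$
Also $\omega_{d,4}\le2+2^{-d}$, so
$$\omega_{d,4}-2=\omega_{d,4}^{-d}\ge2^{-d}\exp(-d\,2^{-d-1})\ge e^{-1/4}\,2^{-d}\ge\tfrac34\,2^{-d}.\qquad\square$$
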